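# Optimal Policy Learning from Human Ratings without Knowledge of the Annotator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewards are often learned from human ratings, which are biased and noisy. Ji, Wang, Chen, Zhao and Wang (2023) modeled such ratings in offline contextual bandits and showed that the standard lower confidence bound (LCB) algorithm can suffer constant suboptimality. We strengthen this failure result and then determine what arbitrary algorithms can achieve. Consider $S$ states, concentrability $C\ge2$, $n$ ratings, noise level $V$, and any monotone bias with inverse modulus $\omega$. The minimax suboptimality is $\omega(V\sqrt{SC\log C/n})$, up to universal constants and a lower-order term. It is attained by an algorithm whose only input is the data. Under uniform coverage, the same algorithm attains the optimal rate in $n$ and $S$ for each additive polynomial noise law separately. On the running example of Ji et al., it improves $n^{-1/4}$ to the optimal $n^{-2}$, which no method can match with Bradley–Terry–Luce preferences.

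## 1 Introduction

When a reward function cannot be written down, it can be elicited from people, either as ratings of single actions or as preferences between actions. Choosing between these formats requires knowing how much human bias and uncertainty cost in each.

Ji et al. (2023) proposed a rating model with an unknown increasing bias and symmetric noise that is a degree-$q$ polynomial of a Gaussian variable. Their main result, Theorem 1, says that for $q\ge2$, LCB with the usual variance-based penalty can lose a constant fraction of the reward range, even at concentrability $C^\star=2$. They also give a lower bound for LCB under full coverage, and an upper bound with a factor $\log^q(SA/\delta)$ for a learner that knows the noise law. They read these results as a disadvantage of ratings, namely that the learner must know the shape of the noise. However, their lower bounds concern a single algorithm, so the difficulty of the problem itself was left open.

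We first sharpen their failure result. Standard LCB can lose the entire reward range while $C^\star\to1$. Moreover, *every* penalty, even one designed from the exact noise law, can incur constant suboptimality until $n$ is of order $(C^\star)^2$.

We then show that order $C^\star\log C^\star$ ratings per state are necessary and sufficient for constant accuracy, and we find the minimax rate for every bias. The lower bound holds for learners who know the annotator, and the upper bound is attained without such knowledge. The upper bound needs neither polynomial noise nor regularity of the bias. It does need symmetry, and we prove that this cannot be avoided.

Lastly, we find the optimal rate for individual annotators. The noise $\epsilon^3$, which defeats LCB, permits the rate $\omega(n^{-3})$. As a result, biased ratings can be polynomially more efficient than unbiased preferences.

### 1.1 Related Works

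**Ratings and preferences.** B. Zhu et al. (2023) and Zhan et al. (2023) analyze pessimistic learning from offline preferences. Shah et al. (2016) compare cardinal and ordinal data for score estimation. The closest work is Ji et al. (2023), and we know of no later improvement of its rating bounds.

**Offline policy learning.** For bounded unbiased rewards and $C^\star\ge2$, Rashidinejad et al. (2021) identify the rate $\sqrt{SC^\star/n}$ up to logarithms; see also Li et al. (2022). Xiao et al. (2021) give minimax bounds for Gaussian arms with fixed counts. J. Zhu et al. (2024) obtain pessimism under heavy tails from a lower quantile of split-sample estimates. Tamás et al. (2024) use symmetry to build parameter-free online algorithms, and Cassel and Rosenberg (2026) use quantiles of means in online reinforcement learning. These works treat neither monotone bias nor rates that adapt to singularities of the noise. Our count-dependent confidence level is modeled on MOSS (Audibert and Bubeck, 2009).

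**Location estimation.** Our confidence sets combine several known ideas.

- Confidence statements from subsample means of symmetric data go back to Hartigan (1969).
- Testing a center by comparing an interval with its reflection is the approach of Compton and Valiant (2025).
- Locating a peak by a shortest interval follows Venter (1967).
- Intersecting confidence sets across levels follows Lepski (1990) and Devroye et al. (2016).

Fast rates for known singular densities are classical (Ibragimov and Has'minskii, 1981). Kao et al. (2024), Compton and Valiant (2025) and Wang and Gao (2026) study adaptive point estimation. We need lower bounds that are valid for every symmetric law and also sharp for multimodal laws with singularities at unknown positions. The noise in Theorem 1(b) adapts an example of Catoni (2012).

**Notation.** We write $x_+=\max\{x,0\}$ and $[K]=\{1,\dots,K\}$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants. KL and TV denote Kullback–Leibler divergence and total variation distance.

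## 2 Preliminaries

### 2.1 Contextual bandit

There are $S$ states, $A\ge2$ actions, a state distribution $\rho$, and an unknown reward $r:[S]\times[A]\to[0,R]$. Fix a deterministic optimal policy $\pi^\star$, and let
$$\mathrm{SubOpt}(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi(\cdot|s)}\big[r(s,\pi^\star(s))-r(s,a)\big].$$

### 2.2 Offline policy learning

The data consist of $n$ i.i.d. pairs $(s_i,a_i)\sim d$, each with a rating. Let $n_{s,a}$ count the occurrences of $(s,a)$, and put
$$n_s=\sum_a n_{s,a},\qquad d_s=\sum_a d(s,a),\qquad d_s^\star=d(s,\pi^\star(s)),\qquad C^\star=\max_{s:\rho(s)>0}\frac{\rho(s)}{d^\star_s}.$$
Partial coverage means $C^\star<\infty$. Uniform coverage means $d\equiv1/(SA)$.

## 3 Human Rating Models

As in Ji et al., the $i$th rating is $h(r(s_i,a_i),\epsilon_i)$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. We call $h$ the *annotator* and $\bar h(r)=\mathbb E\,h(r,\epsilon)$ its *bias*. We assume two conditions.

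**Condition 1.** The function $\bar h:[0,R]\to[0,R]$ is strictly increasing, and $\bar h(0)=0$.

**Condition 2.** For each $r$, the noise $h(r,\epsilon)-\bar h(r)$ is symmetric about zero and has variance at most $V^2$.

The annotator is *polynomial* if each $h(r,\cdot)$ is a polynomial. It is *additive* if $h(r,\epsilon)=\bar h(r)+p(\epsilon)$. The bias enters our bounds through
$$\omega(x)=\sup\{r-r':\ 0\le r'\le r\le R,\ \bar h(r)-\bar h(r')\le x\},\qquad x\in[0,\infty].$$

**Remark 1.** Ji et al. also require a polynomial annotator and a regularity condition, which includes $\bar h^{-1}(y)-\bar h^{-1}(y')\le C_{h,1}\bar h^{-1}(y-y')$. In that case $\bar h^{-1}\le\omega\le C_{h,1}\bar h^{-1}$, so $\omega$ can be read as $\bar h^{-1}$.

Some noise laws concentrate sharply at a few points.

**Definition 1.** A random variable $\xi$ has a *spike of order* $k\ge2$ if there are a finite nonempty set $Z\subset\mathbb R$ and constants $B,\gamma>0$ such that
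$$\mathbb P(|\xi-z|\le t)\ge t^{1/k}/B\qquad\text{for }z\in Z,\ 0<t\le1,\tag{1}$$
$$\mathbb P(|\xi-x|\le t)\le Bt^{1/k}\big(t/\mathrm{dist}(x,Z)\big)^\gamma\qquad\text{for }\mathrm{dist}(x,Z)\ge2t>0.\tag{2}$$

For a nonconstant polynomial $p$, let $k(p)$ be one plus the largest multiplicity of a real root of $p'$. Set $k(p)=1$ if there is no such root. Lemma 3 shows that symmetric noise $p(\epsilon)$ has a spike of order $k(p)$ whenever $k(p)\ge2$.

**Example of human rating.** The running example of Ji et al. has $R=1$ and
$$h(r,\epsilon)=r^2+r^2\epsilon|\epsilon|.\tag{3}$$

## 4 Results for Human Rating

We compare two algorithms. Both break ties in favor of the smallest action.

> **Algorithm 1 (LCB).** Let $\tilde r(s,a)$ be the average rating of $(s,a)$, or $0$ if it has no ratings. Return $\hat\pi_{\rm LCB}(s)=\arg\max_a(\tilde r(s,a)-b(s,a))_+$.

A *penalty rule* chooses the real numbers $b(s,a)$. It may use $h$, $d$ and the sampled pairs, but not $r$ or the ratings. The standard rule is $b(s,a)=b_{n_{s,a}}$, with $b_m$ proportional to $V\sqrt{\log(SA/\delta)/m}$.

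The second algorithm asks which centers of symmetry are compatible with the ratings $X_1,\dots,X_m$ of a pair. For an integer $j\ge1$, put $M=32j$ and $m'=\lfloor m/2\rfloor$. If $m<8M$, set $Q_j=F_j=\mathbb R$. Otherwise define these sets by two tests.

* *Block test.* Form $M$ disjoint blocks of $\lfloor m/M\rfloor$ ratings, with means $Y_1,\dots,Y_M$. Let
$$Q_j=\{\theta:\ \#\{i:Y_i\le\theta\}\ge M/4\ \text{ and }\ \#\{i:Y_i\ge\theta\}\ge M/4\}.$$
* *Reflection test.* Let $D'_i(x)$ be the distance from $x$ to its $i$th nearest point among the first $m'$ ratings. Define $D_i(x)$ likewise from the next $m'$ ratings. With $\hat x$ the smallest minimizer of $D'_M$, let
$$F_j=\{\theta:\ D_M(2\theta-\hat x)\le D_{4M}(\hat x)\}.$$

The sets $K_\ell=\bigcap_{j\ge\ell}(Q_j\cap F_j)$ increase with $\ell$ and eventually equal $\mathbb R$. Define $L_\ell=\inf K_{\ell'}$, where $\ell'$ is the least integer $\ge\ell$ with $K_{\ell'}\ne\emptyset$.

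> **Algorithm 2 (pessimism by symmetry).** For each observed pair, set
> $$\ell(s,a)=1+\lceil3\log(n_s/n_{s,a})\rceil\tag{4}$$
> and compute $L(s,a)=L_{\ell(s,a)}$ from its ratings. Set $L(s,a)=-\infty$ for unobserved pairs. Return $\hat\pi(s)=\arg\max_aL(s,a)$.

Each test gives a union of $O(m)$ intervals that can be found by sorting, so Algorithm 2 runs in polynomial time.

### 4.1 Lower Bounds for LCB

**Theorem 1.**

*(a) Fix a polynomial annotator such that $h(0,\cdot)$ has degree $q\ge2$. Let $A=A_n\to\infty$ with $A=o(n)$. There are single-state instances with $C^\star\to1$ such that all penalties $b_m\ge0$ with $b_1=o(\log^{q/2}A)$ give*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi_{\rm LCB})\to R.$$

*(b) Fix any bias, $V>0$, $A\ge3$ and $n\ge16A$. Take $S=1$ and uniform coverage, so that $C^\star=A$. There is an additive polynomial annotator with this bias and variance at most $V^2$ for which every penalty rule satisfies*
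$$\sup_r\mathbb E\,\mathrm{SubOpt}(\hat\pi_{\rm LCB})\ge\frac1{3200}\,\omega\Big(\frac{VC^\star}{\sqrt n}\Big).$$

Part (a) covers the standard penalty for any fixed $\delta$. Compared with Theorem 1 of Ji et al., it raises the loss from $c_0R$ to $(1-o(1))R$ and lowers $C^\star$ from $2$ to $1+o(1)$.

Part (b) gives constant suboptimality throughout $16C^\star\le n\le(VC^\star/R)^2$, however the penalty is tuned. The degree of its polynomial depends on $n$ and $A$.

### 4.2 Lower Bound for All Algorithms

**Theorem 2.** *Fix any bias, $V>0$, $S,n\ge1$ and $2\le C\le A$. Let $h(r,\epsilon)=\bar h(r)+V\epsilon/\sigma$. There are $\rho$ and $d$ such that every algorithm $\pi$, even one given $h,\rho,d$, satisfies*
$$\sup_{r:\,C^\star\le C}\mathbb E\,\mathrm{SubOpt}(\pi)\ge\frac1{16}\,\omega\Big(V\sqrt{\frac{SC\log C}{n}}\Big).$$

Theorem 2 of Ji et al. applies only to LCB and has no factor $SC\log C$.

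### 4.3 Upper Bound without Knowledge of the Annotator

The following is our main result.

**Theorem 3.** *Suppose Conditions 1 and 2 hold and $C^\star<\infty$.*

*(a) For all $n,S,A$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\lesssim\omega\Big(V\sqrt{\frac{SC^\star\log(eC^\star)}{n}}\Big)+R\,\frac{SC^\star\log(e+n/S)}{n}.\tag{5}$$

*(b) Let $\delta\in(0,1)$, and replace (4) by the common level $\ell=\lceil\log(4SA/\delta)\rceil$. Suppose $nd_s^\star\ge512\ell$ whenever $\rho(s)>0$. Then, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le\sum_{s:\rho(s)>0}\rho(s)\,\omega(e_s),\qquad e_s=32V_s\sqrt{\frac{\ell}{nd^\star_s}},$$
*where $V_s^2$ is the rating variance at $(s,\pi^\star(s))$. If the noise at that pair has a spike of order $k$, one may take $e_s=W_s(\ell/(nd_s^\star))^k$ once $nd_s^\star\ge W_s\ell$. Here $W_s$ depends only on that noise law.*

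Neither $A$ nor $q$ appears in (5). On the instances behind Theorem 1 of Ji et al., it gives $O(\omega(V/\sqrt n)+R\log n/n)$ in place of constant suboptimality.

Part (b) improves their Theorem 3. It replaces $\log^q$ by $\log$, uses no knowledge of the noise, and has a sample-size requirement only at optimal actions.

**Proof sketch.** Symmetry alone makes $L_\ell$ a valid lower bound with probability $1-e^{-\ell}$. Because $K_\ell$ also uses all higher levels, an invalid bound typically overshoots by very little. Under (4), the expected damage from an action is at most proportional to its share $n_{s,a}/n_s$ of the data. These shares sum to one, which removes the dependence on $A$. The optimal action pays a level of order $\log(ed_s/d^\star_s)$, whose average under $\rho$ is at most $\log(eC^\star)$.

**Corollary 1.** *Fix a bias and $2\le C\le A$, and put $\kappa=SC\log C/n$. Suppose that $V\ge R$, or that $V\sqrt\kappa\ge RSC\log(e+n/S)/n$. Then the minimax expected suboptimality, over instances with $C^\star\le C$ and noise satisfying Condition 2, is*
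$$\asymp\ \omega(V\sqrt\kappa).$$
*Algorithm 2 attains it, and knowing the annotator improves it by at most a universal factor.*

For any $V>0$, the second alternative holds for all large $n$. Without symmetry, in contrast, constant suboptimality returns for every algorithm.

**Proposition 1.** *Drop symmetry from Condition 2, and let $n\ge8$. There are two instances, with different annotators, $S=R=1$, $A=2$ and $\bar h(r)=r$, on which the right side of (5) is $O(n^{-1/3}\log n)$. Every algorithm that is not told the annotator has expected suboptimality at least $1/8$ on one of them.*

### 4.4 Rates for a Fixed Annotator under Uniform Coverage

Corollary 1 concerns the worst noise law. Algorithm 2 also adapts to the actual one.

**Theorem 4.** *Let $h(r,\epsilon)=\bar h(r)+p(\epsilon)$ satisfy Conditions 1 and 2, with $p$ a nonzero polynomial. Put $\alpha=1/2$ if $k(p)=1$, and $\alpha=k(p)$ otherwise. Under uniform coverage, for all $\rho,n,S,A$,*
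$$c_1\,\omega\Big(\Big(\frac{SA}n\Big)^{\alpha}\Big)\le\inf_\pi\sup_r\mathbb E\,\mathrm{SubOpt}(\pi)\le\sup_r\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le c_2\,\omega\Big(\Big(\frac{SA\log A}n\Big)^{\alpha}\Big).$$
*The infimum is over algorithms that know $h$, and $c_1,c_2>0$ depend only on $p,\sigma,R$. When $\alpha=1/2$, the lower bound also holds with $SA\log A$ in place of $SA$.*

For instance, the noises $\epsilon^3+\epsilon$, $\epsilon^3-\epsilon$ and $\epsilon^3$ have exponents $1/2$, $2$ and $3$. The exponent is set by the real critical points of the noise polynomial, although LCB fails because of its tails.

For example (3), Ji et al. obtain the rate $n^{-1/4}$ for LCB. The optimal rate is much faster.

**Corollary 2.** *Under (3) and uniform coverage, Algorithm 2 has expected suboptimality at most $c_2(SA\log A/n)^2$. Every algorithm has worst-case expected suboptimality at least $c_1\min\{1,(SA/n)^2\}$. The constants depend only on $\sigma$.*

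## 5 Comparison with Preference-based Methods

Now let each sample consist of a uniform state, a uniform pair of distinct actions $a^0,a^1$, and a label $y$ with
$$\mathbb P(y=1\mid s,a^0,a^1)=\frac{e^{g(r(s,a^1))}}{e^{g(r(s,a^0))}+e^{g(r(s,a^1))}}.$$
Here $g$ satisfies Condition 1 and has modulus $\omega_g$. The choice $g(r)=r$ gives the Bradley–Terry–Luce (BTL) model, and $g=\bar h$ gives the biased BTL model of Ji et al.

**Theorem 5.** *Every algorithm using $n$ such comparisons, even one given $g$, satisfies*
$$\sup_r\mathbb E\,\mathrm{SubOpt}(\pi)\ge\frac18\,\omega_g\Big(\sqrt{\frac{SA\log A}{n}}\Big).$$

**Equal bias.** Let $g=\bar h$, let $V,R\le1$, and let $\rho$ and $d$ be uniform. Apply Corollary 1 with variance bound $1$. In worst-case risk, Algorithm 2 is then never more than a universal factor behind any preference-based method, for all $n,S,A$ and every bias. Ji et al. drew this comparison for one state, two actions and sub-Gaussian noise.

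**Unbiased preferences.** Let $g(r)=r$ and $R=1$, and fix $S$ and $A$. Suppose the ratings are as in Theorem 4 with $\bar h(r)=r^\beta$, where $\beta\ge1$. Their optimal rate is $n^{-\alpha/\beta}$.

- If $\beta>2\alpha$, no rating algorithm reaches the $n^{-1/2}$ rate known for preferences.
- If $\beta<2\alpha$, Algorithm 2 beats every preference-based method by a power of $n$.

By Corollary 2, ratings also win in example (3), at $n^{-2}$ against $n^{-1/2}$.

## 6 Conclusion

Penalized averages use heavy-tailed ratings inefficiently, even when the noise law is known. Symmetry is enough to recover the minimax rate without knowing the annotator, and the cost of bias is the modulus $\omega$. We have not determined the optimal second term in (5), or the sharp rate when $C<2$ or $C>A$. For $\alpha\ge2$, the power of $\log A$ in Theorem 4 also remains open.

## References

- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
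- Cassel, A. and Rosenberg, A. (2026). Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*
- Hartigan, J. (1969). Using subsample values as typical values. *JASA*.
- Ibragimov, I. and Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Ji, X., Wang, H., Chen, M., Zhao, T. and Wang, M. (2023). Provable benefits of policy learning from human preferences in contextual bandit problems. arXiv:2307.12975.
- Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*.
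- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Li, G., Ma, C. and Srebro, N. (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. arXiv:2103.12021.
- Shah, N. et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*.
- Tamás, A., Szentpéteri, S. and Csáji, B. (2024). Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.
- Venter, J. (1967). On estimation of the mode. *Ann. Math. Statist.*
- Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
- Xiao, C. et al. (2021). On the optimality of batch policy optimization algorithms. *ICML*.
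- Zhan, W. et al. (2023). Provable offline preference-based reinforcement learning. arXiv preprint.
- Zhu, B., Jiao, J. and Jordan, M. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.
- Zhu, J., Wan, R., Qi, Z., Luo, S. and Shi, C. (2024). Robust offline reinforcement learning with heavy-tailed rewards. *AISTATS*.

## Appendix A. Supporting Lemmas

We use Hoeffding's inequality and two Chernoff bounds for a binomial variable $N$. If $\mathbb EN\ge\nu$, then $\mathbb P(N\le\nu/2)\le e^{-\nu/8}$. If $\mathbb EN\le\nu$, then $\mathbb P(N\ge2\nu)\le e^{-\nu/3}$.

**Lemma 1.** *The function $\omega$ is nondecreasing and subadditive, with $\omega(0)=0$ and $\omega(x)=R$ for $x\ge R$. For $\lambda\ge0$ and any random variable $Y\ge0$,*
$$\omega(\lambda x)\le\lceil\lambda\rceil\omega(x),\qquad\omega(x)\ge\tfrac12\min\{x,R\},\qquad\mathbb E\,\omega(Y)\le2\omega(\mathbb EY).$$

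*Proof.* Monotonicity and the two stated values follow from Condition 1. Suppose $\bar h(r)-\bar h(r')\le x+y$. Split $[r',r]$ according to whether $\bar h\le\bar h(r')+x$. The two parts are intervals, of lengths at most $\omega(x)$ and $\omega(y)$. This proves subadditivity, and hence the first inequality.

For $0<x\le R$ we get $R=\omega(R)\le(2R/x)\omega(x)$, which is the second. For the third, take expectations in $\omega(Y)\le(1+Y/\mathbb EY)\omega(\mathbb EY)$. The cases $\mathbb EY\in\{0,\infty\}$ are trivial. ∎

The next lemma is the standard Fano and Le Cam reduction.

**Lemma 2.** *Fix $2\le K\le A$ and $r_0<r_1$. For $\mathbf a\in[K]^S$, give reward $r_1$ to the pairs $(s,\mathbf a_s)$ and $r_0$ to all others. Let $P_{\mathbf a}$ be the law of the data. Let $P_{\mathbf a,s}$ be the law after the reward at $(s,\mathbf a_s)$ is lowered to $r_0$. Suppose that*
$$\max_{\mathbf a,s}\mathrm{KL}(P_{\mathbf a}\|P_{\mathbf a,s})\le\tfrac16\log K\qquad\text{or}\qquad\max_{\mathbf a,s}\mathrm{TV}(P_{\mathbf a},P_{\mathbf a,s})\le\tfrac14.$$
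*Then every algorithm has expected suboptimality at least $(r_1-r_0)/4$ for some $\mathbf a$.*

*Proof.* Fix $s$ and the other coordinates of $\mathbf a$, and draw $\mathbf a_s$ uniformly. Let $u$ and $u'$ be the probabilities of selecting $\mathbf a_s$ at state $s$ under $P_{\mathbf a}$ and $P_{\mathbf a,s}$. The latter law does not depend on $\mathbf a_s$, so $u'\le1/K$.

The TV hypothesis gives $u\le3/4$ directly. The KL hypothesis gives $\mathrm{kl}(u,u')\le\frac16\log K$ by data processing and convexity, where kl is the Bernoulli divergence. Now $\mathrm{kl}(\frac34,\frac12)>0.13>\frac16\log2$. For $K\ge3$, we have $\mathrm{kl}(\frac34,\frac1K)\ge\frac34\log K-0.563>\frac16\log K$. So again $u\le3/4$.

Average over the other coordinates and over $s\sim\rho$. ∎

**Lemma 3.** *Let $p$ be a nonzero polynomial with $\xi=p(\epsilon)$ symmetric about zero, and let $k=k(p)$. There is $c=c(p,\sigma)$ such that the following hold for all $\Delta>0$.*

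*(a) If $k=1$, then $\mathrm{KL}(\xi+\Delta\,\|\,\xi)\le c\Delta^2$.*

*(b) If $k\ge2$, then $\xi$ has a spike of order $k$, and $\mathrm{TV}(\xi+\Delta,\xi)\le c\Delta^{1/k}$.*

*Part (b) also holds for $\xi=\epsilon|\epsilon|$ with $k=2$.*

*Proof.* Constants here depend on $p$ and $\sigma$. Let $\phi$ be the density of $\epsilon$. Then $\xi$ has density $f(x)=\sum_{z:p(z)=x}\phi(z)/|p'(z)|$.

(a) The function $\psi=-\log f$ is smooth and even, and
$$\psi''(p(z))=\frac1{p'(z)}\frac{d}{dz}\Big(\frac{z}{\sigma^2p'(z)}+\frac{p''(z)}{p'(z)^2}\Big).$$
This rational function has no real pole and is bounded at infinity. Since $\mathbb E\psi'(\xi)=0$, the divergence $\mathbb E[\psi(\xi+\Delta)-\psi(\xi)]$ is at most $\|\psi''\|_\infty\Delta^2/2$.

(b) Let $T$ be the set of values of $p$ at real roots of $p'$. Let $Z\subset T$ consist of the values at roots of multiplicity $k-1$. Near a root $z_0$ of multiplicity $i-1$,
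$$|p(z)-p(z_0)|\asymp|z-z_0|^i,\qquad|p'(z)|\asymp|p(z)-p(z_0)|^{1-1/i}.$$
The first relation gives (1). The second gives $f(x)\lesssim|x-y|^{1/k-1}$ near $y\in Z$, and $f(x)\lesssim|x-y|^{1/(k-1)-1}$ near $y\in T\setminus Z$. Away from $T$, the density is bounded and decays faster than any power. Thus, with $\gamma=\frac1{k-1}-\frac1k$,
$$f(x)\lesssim\mathrm{dist}(x,Z)^{-\gamma}\sum_{y\in T}|x-y|^{1/(k-1)-1}.$$
Integrating over an interval of radius $t$ gives (2). The same local bounds show that every interval of length $\Delta$ has mass $\lesssim\Delta^{1/k}$.

Next, cut the real line at the roots of $p'$ and of $zp'(z)/\sigma^2+p''(z)$. On each piece, both $p$ and $\phi/|p'|$ are monotone. Hence $f$ is a finite sum of functions $f_i$, each monotone on an interval and zero elsewhere. For such a function, $\frac12\|f_i-f_i(\cdot-\Delta)\|_1$ is its mass within distance $\Delta$ of the endpoint where it is largest. Summing over $i$ gives the TV bound.

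Finally, $\epsilon|\epsilon|$ has density $\phi(\sqrt{|x|})/(2\sqrt{|x|})$. The same argument applies with $Z=\{0\}$, $\gamma=1/2$ and two monotone pieces. ∎

## Appendix B. Proofs for Human Rating Lower Bounds

### B.1 Proof of Theorem 1

(a) Give action $1$ reward $R$. Give every other action reward $0$ and sampling probability $1/n$. Then $C^\star=(1-(A-1)/n)^{-1}\to1$.

Let $N$ count the suboptimal actions rated exactly once. We have
$$\mathbb EN=(A-1)(1-1/n)^{n-1}\sim A/e,$$
$$\mathbb EN(N-1)=(A-1)(A-2)(1-1/n)(1-2/n)^{n-2}\sim A^2/e^2.$$
By Chebyshev's inequality, $N\ge A/3$ with probability tending to one.

Since $A\,\mathbb P(\epsilon>\sigma\sqrt{\log A})\to\infty$, with probability tending to one the Gaussian variables of these actions include one above $\sigma\sqrt{\log A}$ and one below $-\sigma\sqrt{\log A}$. Symmetry forces $q$ to be odd, because a nonconstant polynomial of even degree is bounded on exactly one side. So one of these two actions has rating at least $c_h\log^{q/2}A$, where $c_h>0$ is fixed. Its penalized score tends to infinity.

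The score of action $1$ is at most $R+1$ with probability tending to one. Hence LCB selects an action of reward $0$ with probability tending to one.

(b) Put $x=VA/(8\sqrt n)$. Choose $t$ with $\mathbb P(|\epsilon|>t)=1/n$, and let
$$\zeta(\epsilon)=V\sqrt n\,\mathrm{sign}(\epsilon)\mathbf 1\{|\epsilon|>t\}.$$
This function is odd and has second moment $V^2$. A sufficiently long partial sum of its Hermite expansion is an odd polynomial $p$ with $\mathbb Ep^2\le V^2$ and $\mathbb E(p-\zeta)^2\le x^2/(400n)$. Take $h=\bar h+p$. The event
$$\mathcal G=\{|p(\epsilon_i)-\zeta(\epsilon_i)|\le x\text{ for all }i\le n\}$$
has probability at least $1-1/400$.

Fix $r_0<r_1$ with $\bar h(r_1)-\bar h(r_0)\le x$. Give reward $r_1$ to a uniformly random action and $r_0$ to the rest. Call an action *typical* if its count is within $n/(2A)$ of $n/A$. By Chebyshev's inequality, an action is atypical with probability at most $4A/n\le1/4$. So any two given actions are both typical with probability at least $1/2$.

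Condition on the sampled actions, which fixes the penalties. Label each unordered pair of typical actions in $\{2,\dots,A\}$ as $a,a'$, with $b(a')\le b(a)$. Consider the event that

- $a$ is optimal;
- exactly one $\zeta(\epsilon_i)$ is nonzero; and
- this value is positive and belongs to a rating of $a'$.

Its conditional probability is at least
$$\frac1A\cdot\frac n{2A}\cdot\frac1{2n}\Big(1-\frac1n\Big)^{n-1}\ge\frac1{4eA^2}.$$
These events are disjoint for different pairs. Their union therefore has probability at least $\binom{A-1}2/(8eA^2)\ge1/(72e)>1/200$.

On such an event and on $\mathcal G$, we have $\tilde r(a')\ge\bar h(r_0)+4x-x$ and $\tilde r(a)\le\bar h(r_0)+2x$. If the score of $a$ is positive, then $a'$ has a larger score. If it is zero, then action $1$ is preferred to $a$. In both cases LCB errs.

The error probability is thus at least $1/400$. Taking the supremum over $r_0,r_1$ gives the lower bound $\omega(x)/400\ge\omega(8x)/3200$. ∎

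### B.2 Proof of Theorem 2

Let $K=\lfloor C\rfloor$. Take $\rho$ uniform and $d$ uniform on $[S]\times[K]$, so the instances of Lemma 2 have $C^\star=K$. Put $x=V\sqrt{SK\log K/(3n)}$. If $\bar h(r_1)-\bar h(r_0)\le x$, then
$$\mathrm{KL}(P_{\mathbf a}\|P_{\mathbf a,s})\le\frac n{SK}\cdot\frac{x^2}{2V^2}=\frac{\log K}6.$$
Lemma 2 and a supremum over $r_0,r_1$ give the lower bound $\omega(x)/4$. Since $K\log K\ge\frac13C\log C$, Lemma 1 completes the proof. ∎

## Appendix C. Proofs for Human Rating Upper Bounds

### C.1 The confidence sets

Let $X_1,\dots,X_m$ be i.i.d. and symmetric about $\mu$, with variance at most $V^2$. Consider a function with $w(u)=Wu^\alpha$ for $u\le u_0$ and $w(u)=\infty$ for $u>u_0$. Call it a *width* for this law if, for all $m,\ell\ge1$,
$$\mathbb P\big(K_\ell\not\subset[\mu-w(\ell/m),\ \mu+w(\ell/m)]\big)\le e^{-\ell}.$$

**Lemma 4.**

*(a) For all $\ell\ge1$, we have $\mathbb P(\mu\notin K_\ell)\le e^{-\ell}$.*

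*(b) The choice $W=4\sqrt{32}\,V$, $\alpha=1/2$, $u_0=1/256$ gives a width.*

*(c) If $X_1-\mu$ has a spike of order $k$, there is a width with $\alpha=k$, where $W$ and $u_0$ depend only on the law of $X_1-\mu$.*

*Proof.* The construction commutes with translations, so take $\mu=0$. Consider a level $j$ with $m\ge8M$, where $M=32j$.

(a) Each block mean is symmetric. Hoeffding's inequality gives $\mathbb P(0\notin Q_j)\le2e^{-M/8}$.

For $F_j$, condition on the first half of the sample. For a fresh rating $X$, the variables $|X-\hat x|$ and $|X+\hat x|$ have the same law. Choose $\tau$ with
$$\mathbb P(|X-\hat x|<\tau)\le2M/m'\le\mathbb P(|X-\hat x|\le\tau).$$
The Chernoff bounds give
$$\mathbb P(D_M(-\hat x)>\tau)\le e^{-M/4},\qquad\mathbb P(D_{4M}(\hat x)<\tau)\le e^{-2M/3}.$$
Outside these two events, $0\in F_j$. Thus $\mathbb P(0\notin Q_j\cap F_j)\le4e^{-4j}$. Summing over $j\ge\ell$ proves (a).

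(b) Each block mean has variance at most $2V^2M/m$. By symmetry and Chebyshev's inequality, it exceeds $t=4V\sqrt{M/m}$ with probability at most $1/16$. If $Q_j$ contains a point above $t$, then at least $M/4$ block means exceed $t$. Applying Hoeffding's inequality on both sides gives
$$\mathbb P\big(Q_j\not\subset[-4V\sqrt{M/m},\,4V\sqrt{M/m}]\big)\le2e^{-2M(3/16)^2}=2e^{-9j/4}\le e^{-j}.\tag{6}$$
Take $j=\ell$.

(c) Constants in this part depend on the noise law. Put $v=(M/m')^k$. Assume that $j\ge j_0$, with $j_0$ large enough that $\gamma M\ge4$, and that $j/m$ is sufficiently small.

*Step 1: every point of $Z$ has a cluster.* Let $\lambda_0=(8B)^k$. By (1), the interval of radius $\lambda_0v$ around $z\in Z$ has mass at least $8M/m'$. Except with probability $2|Z|e^{-M}$,
$$D'_{4M}(z)\le\lambda_0v\quad\text{and}\quad D_{4M}(z)\le\lambda_0v\qquad\text{for all }z\in Z.$$

*Step 2: there are no other clusters.* We claim that for each $\lambda>0$ there is $\Lambda(\lambda)$ such that, except with probability $e^{-M}$,
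$$D_M(x)\le\lambda v\ \Longrightarrow\ \mathrm{dist}(x,Z)\le\Lambda(\lambda)v\qquad\text{for all }x.\tag{7}$$
The same then holds for $D'_M$.

Put $t=2\lambda v$. If $D_M(x)\le\lambda v$, then the point $y\in t\mathbb Z$ nearest to $x$ has $M$ ratings within distance $t$. For each integer $i\ge2$, at most $2|Z|$ grid points satisfy $\mathrm{dist}(y,Z)\in[it,(i+1)t)$. By (2), any one of them has $M$ ratings within distance $t$ with probability at most
$$\binom{m'}M\big(Bt^{1/k}i^{-\gamma}\big)^M\le(b\,i^{-\gamma})^M,\qquad b=eB(2\lambda)^{1/k}.$$
Choose an integer $i_0\ge2|Z|+1$ with $b\,i_0^{-\gamma/2}\le1/e$. For $i\ge i_0$, the bound is at most $e^{-M}i^{-2}$. Its sum over all grid points with $i\ge i_0$ is at most $e^{-M}$. This proves (7) with $\Lambda(\lambda)=2\lambda(i_0+1)$.

*Step 3: the center is a midpoint of two clusters.* Let $\Lambda_0=\Lambda(\lambda_0)$ and $\Lambda_1=\Lambda(\lambda_0+\Lambda_0)$. By Step 1 and the definition of $\hat x$, we have $D'_M(\hat x)\le\lambda_0v$. Applying (7) to the first half gives $|\hat x-z_1|\le\Lambda_0v$ for some $z_1\in Z$. By Step 1 again, $D_{4M}(\hat x)\le(\lambda_0+\Lambda_0)v$.

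Let $\theta\in Q_j\cap F_j$. Applying (7) to the second half gives $|2\theta-\hat x-z_2|\le\Lambda_1v$ for some $z_2\in Z$. Hence
$$|2\theta-(z_1+z_2)|\le(\Lambda_0+\Lambda_1)v.$$
By (6), also $|\theta|\le4V\sqrt{M/m}$. The set $Z+Z$ is finite, so for small $j/m$ these inequalities force $z_1+z_2=0$. Therefore $|\theta|\le(\Lambda_0+\Lambda_1)v/2$.

The total failure probability is at most $(2|Z|+2)e^{-32j}+2e^{-9j/4}$. This is at most $e^{-j}$ once $j_0$ is large. For a general $\ell$, take $j=\max\{\ell,j_0\}\le j_0\ell$ and use $K_\ell\subset Q_j\cap F_j$. ∎

**Lemma 5.** *Let $w$ be a width. Then*
$$\mathbb P(L_\ell>\mu)\le e^{-\ell},\qquad\mathbb P\big(|L_\ell-\mu|>w(j/m)\big)\le2e^{-j}\quad\text{for }j\ge\ell.\tag{8}$$
*Suppose also that $G\ge\omega\circ w$, and that for some $\beta>0$ we have $G(\lambda u)\le2\lambda^\beta G(u)$ whenever $\lambda\ge1$. Then, with $c_\beta$ depending only on $\beta$,*
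$$\mathbb E\,\omega((\mu-L_\ell)_+)\le c_\beta G(\ell/m),\qquad\mathbb E\,\omega((L_\ell-\mu)_+)\le c_\beta e^{-\ell}G(\ell/m).$$

*Proof.* If $\mu\in K_\ell$, then $L_\ell\le\mu$. If $\mu\in K_j$ for some $j\ge\ell$, then $L_\ell$ is the infimum of a nonempty subset of $K_j$. Lemma 4(a) and the definition of a width now give (8).

Let $J$ be the least $j\ge\ell$ with $|L_\ell-\mu|\le w(j/m)$. It is finite because $w$ is eventually infinite. We have $\omega(|L_\ell-\mu|)\le G(J/m)$, so (8) gives
$$\mathbb E\big[\omega(|L_\ell-\mu|);\,J>\ell\big]\le\sum_{i\ge1}2e^{-(\ell+i-1)}\cdot2(1+i)^\beta G(\ell/m)\le c'_\beta e^{-\ell}G(\ell/m).$$
On $\{J=\ell\}$ the loss is at most $G(\ell/m)$. For the second inequality, use in addition that $\mathbb P(L_\ell>\mu)\le e^{-\ell}$. ∎

### C.2 Proof of Theorem 3

Fix a state $s$. Write $a^\star=\pi^\star(s)$, $\mu_a=\bar h(r(s,a))$ and $\ell_a=\ell(s,a)$. Since $L(s,\hat\pi(s))\ge L(s,a^\star)$, subadditivity of $\omega$ gives
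$$r(s,a^\star)-r(s,\hat\pi(s))\le\omega\big((\mu_{a^\star}-L(s,a^\star))_+\big)+\sum_a\omega\big((L(s,a)-\mu_a)_+\big).\tag{9}$$
Unobserved actions contribute nothing to the sum. Given the sampled pairs, the ratings of each pair are i.i.d.

**Part (a).** *Step 1: condition on the sampled pairs.* Use the width in Lemma 4(b). By Lemma 1, the function
$$G(u)=256\big(\omega(V\sqrt u)+Ru\big)$$
satisfies the hypotheses of Lemma 5 with $\beta=1$. By (4), $e^{-2\ell_a/3}\le(n_{s,a}/n_s)^2$. Also $\ell_ae^{-\ell_a/3}\le3/e$. Therefore
$$e^{-\ell_a}G(\ell_a/n_{s,a})\le2\ell_ae^{-\ell_a}\frac{n_s}{n_{s,a}}G(1/n_s)\le3\,\frac{n_{s,a}}{n_s}\,G(1/n_s).$$
So the sum in (9) has conditional expectation $\lesssim G(1/n_s)$.

Put $m=n_{s,a^\star}$ and $U_s=\min\{1,\ell_{a^\star}/m\}$, with $U_s=1$ if $m=0$. If $U_s<1$, the first term of (9) has conditional expectation $\lesssim G(U_s)$, and $1/n_s\le U_s$. If $U_s=1$, the loss is at most $R\le G(1)$. In both cases the conditional expected loss is $\lesssim G(U_s)$. Writing $\rho_s=\rho(s)$, Lemma 1 and Jensen's inequality give
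$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\lesssim\omega\Big(V\sum_s\rho_s\sqrt{\mathbb EU_s}\Big)+R\sum_s\rho_s\mathbb EU_s.\tag{10}$$
Here and below, sums are over states with $\rho_s>0$.

*Step 2: average over the counts.* Put $y=(n_s+1)/(m+1)$ and $y_0=d_s/d_s^\star\ge1$. From (4), we have $U_s\le10\log(ey)/(m+1)$, and this also holds when $m=0$. Since $\log(ey)\le\log y_0+y/y_0$,
$$U_s\le10\Big(\frac{1+\log y_0}{m+1}+\frac{n_s-m}{y_0(m+1)^2}\Big).$$
For $N\sim\mathrm{Bin}(i,u)$, summing the binomial probabilities gives
$$\mathbb E\frac1{N+1}\le\frac1{(i+1)u},\qquad\mathbb E\frac1{(N+1)(N+2)}\le\frac1{(i+1)(i+2)u^2}.$$
Write $n_s-m$ as a sum of $n$ indicators, and let $N\sim\mathrm{Bin}(n-1,d_s^\star)$. Then
$$\mathbb E\frac{n_s-m}{(m+1)^2}=n(d_s-d_s^\star)\,\mathbb E\frac1{(N+1)^2}\le\frac{2y_0}{nd_s^\star}.$$
Consequently,
$$\mathbb EU_s\le\frac{30\log(ed_s/d_s^\star)}{nd_s^\star}.\tag{11}$$

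*Step 3: average over the states.* Use $d_s^\star\ge\rho_s/C^\star$ in (11), and then Cauchy–Schwarz:
$$\sum_s\rho_s\sqrt{\mathbb EU_s}\lesssim\Big(\frac{SC^\star}n\sum_s\rho_s\log\frac{eC^\star d_s}{\rho_s}\Big)^{1/2}\le\sqrt{\frac{SC^\star\log(eC^\star)}n}.$$
The last step uses $\sum_s\rho_s\log(d_s/\rho_s)\le0$.

Next, $\rho_s\mathbb EU_s\lesssim(C^\star/n)\log(e+nd_s)$. If $nd_s^\star\ge1$, this follows from (11). Otherwise it follows from $\rho_s\le C^\star/n$ and $U_s\le1$. By concavity, $\sum_s\log(e+nd_s)\le S\log(e+n/S)$. Substituting both estimates into (10) and using Lemma 1 proves (5).

**Part (b).** Choose a width $w_s$ for the ratings at $(s,\pi^\star(s))$. Consider the following events, with $s$ ranging over the support of $\rho$.

1. All counts $n_{s,\pi^\star(s)}$ are at least $nd_s^\star/2$. By the Chernoff bound, this fails with probability at most $Se^{-\ell}\le\delta/4$.
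2. No $L(s,a)$ exceeds $\bar h(r(s,a))$. By (8), this fails with probability at most $SAe^{-\ell}\le\delta/4$.
3. Each $L(s,\pi^\star(s))$ is within $w_s(\ell/n_{s,\pi^\star(s)})$ of $\bar h(r(s,\pi^\star(s)))$. By (8), this fails with probability at most $2Se^{-\ell}\le\delta/2$.

On their intersection, (9) is at most $\omega(w_s(2\ell/(nd_s^\star)))$. Lemma 4(b), with variance $V_s^2$, gives the first choice of $e_s$. Lemma 4(c) gives the second. ∎

### C.3 Proof of Corollary 1

The lower bound is Theorem 2. If $V\sqrt\kappa\ge R$, the upper bound is trivial, since then $\omega(V\sqrt\kappa)=R$. Otherwise $\omega(V\sqrt\kappa)\ge V\sqrt\kappa/2$, and it suffices to show that the second term of (5) is $\lesssim V\sqrt\kappa$.

This is immediate under the second hypothesis. If $V\ge R$, then $\kappa<1$ and $y=SC/n<1/\log2$, so
$$y\log(e+C/y)\le y\log C+y\log(e+1/y)\lesssim\kappa+\sqrt y\lesssim\sqrt\kappa.\qquad∎$$

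### C.4 Proof of Proposition 1

Put $m=n^{1/3}$, and sample action $2$ with probability $m/n$. In both instances, action $1$ has reward $1/2$ and is rated without noise.

In the first instance, the annotator is noiseless and action $2$ has reward $1$. Here $V=0$ and $C^\star=n/m$.

In the second, action $2$ has reward $0$. Its rating is $1-2m$ with probability $1/(2m)$, and $1$ otherwise. This has mean $0$ and can be written as a step function of $\epsilon$. All other rewards are rated without noise. Here $V^2=2m-1$ and $C^\star\le2$.

In both cases the right side of (5) is $O(n^{-1/3}\log n)$. The two data laws are within total variation $n\cdot\frac mn\cdot\frac1{2m}=\frac12$. So any algorithm errs with probability at least $1/4$ on one instance, and an error costs $1/2$. ∎

## Appendix D. Proofs for a Fixed Annotator

In this appendix, constants may depend on the noise law and $R$.

### D.1 Proof of Theorem 4

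*Lower bound.* Apply Lemma 2 with $K=A$ and $\bar h(r_1)-\bar h(r_0)\le x$. A sample falls on the modified pair with probability $1/(SA)$.

If $k(p)=1$, Lemma 3 bounds the KL divergence by $cnx^2/(SA)$. Take $x^2=SA\log A/(6cn)$.

If $k=k(p)\ge2$, Lemma 3 bounds the total variation by $cnx^{1/k}/(SA)$. Take $x=(SA/(4cn))^k$.

In both cases the risk is at least $\omega(x)/4$, and Lemma 1 moves the constants outside $\omega$.

*Upper bound.* By Lemmas 3 and 4, the noise has a width with exponent $\alpha$. So Lemma 5 applies with $\beta=\alpha$ and $G(u)=c(\omega(u^\alpha)+u^\alpha)$, for a sufficiently large $c$.

Put $\bar m=n/(SA)$ and $u=\log A/\bar m$. If $u>1/16$, the claim is trivial, because Lemma 1 gives $\omega(u^\alpha)\gtrsim R$. So assume $u\le1/16$, and fix a state. All its counts lie in $[\bar m/2,2\bar m]$, except with probability
$$2Ae^{-\bar m/8}\le2e^{-\bar m/16}\le2e^{-(\log2)/(16u)}\lesssim u^\alpha.$$
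For such counts, $\ell_a\le2+3\log(4A)$, and hence $\ell_a/n_{s,a}\lesssim u$. Also $\sum_ae^{-\ell_a}\le1$ by (4).

By (9) and Lemma 5, the expected loss at this state is $\lesssim G(u)+Ru^\alpha$. By Lemma 1, this is $\lesssim\omega(u^\alpha)$. Average over $s\sim\rho$. ∎

### D.2 Proof of Corollary 2

Let $\xi=\epsilon|\epsilon|$, and fix a state. Let $\eta_a$ be the value of $L_{\ell_a}$ computed from the noise variables $\xi_i$ of action $a$, with $\eta_a=-\infty$ if $a$ is unobserved. The construction commutes with increasing affine maps. Hence $L(s,a)=r(s,a)^2(1+\eta_a)$ when $r(s,a)>0$. When $r(s,a)=0$, we have $L(s,a)\le0$.

Let $r_\star$ be the optimal reward, which we may assume positive. Let $\hat r$ be the reward of the selected action $\hat a$. The inequality $L(s,\hat a)\ge L(s,a^\star)$ gives
$$r_\star^2-\hat r^2\le r_\star^2\big((-\eta_{a^\star})_++(\eta_{\hat a})_+\big).$$
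Divide by $r_\star+\hat r\ge r_\star^2$, and recall that the loss is at most one:
$$r_\star-\hat r\le\min\{1,(-\eta_{a^\star})_+\}+\sum_a\min\{1,(\eta_a)_+\}.$$
This is (9) for additive noise $\xi$ and modulus $\min\{1,x\}$. By Lemma 3, $\xi$ has a spike of order $2$. The upper bound argument of Theorem 4 therefore gives $c_2(SA\log A/n)^2$.

For the lower bound, take $r_1=1$ and $r_0=1-\Delta$, with $\Delta\le1/2$. Since $r_0^2\xi=(r_0\epsilon)|r_0\epsilon|$, Lemma 3 and data processing give
$$\mathrm{TV}(1+\xi,\ r_0^2+r_0^2\xi)\le\mathrm{TV}(1+\xi,\ r_0^2+\xi)+\mathrm{TV}(\epsilon,r_0\epsilon)\le c\sqrt\Delta.$$
Apply Lemma 2 with $K=A$ and $\Delta=\min\{1/2,(SA/(4cn))^2\}$. ∎

## Appendix E. Proof of Theorem 5

Apply Lemma 2 with $K=A$ and
$$\Delta=g(r_1)-g(r_0)\le x=\sqrt{\frac{2SA\log A}{3n}}.$$
A comparison involves the modified pair with probability $2/(SA)$. In that case $\mathbf a_s$ wins with probability $1/(1+e^{-\Delta})$ under $P_{\mathbf a}$, and with probability $1/2$ under $P_{\mathbf a,s}$.

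The divergence between these Bernoulli laws is at most $\Delta^2/8$, because $\log(1+e^t)$ has second derivative at most $1/4$. Thus
$$\mathrm{KL}(P_{\mathbf a}\|P_{\mathbf a,s})\le\frac{nx^2}{4SA}=\frac{\log A}6.$$
The risk is therefore at least $\omega_g(x)/4\ge\frac18\,\omega_g\big(\sqrt{SA\log A/n}\big)$. ∎
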